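\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\bb}[1]{\boldsymbol{#1}}

\begin{document}

\title{A short proof of the fixed-time PAC Bayesian bound\\
for mixed moving average field guided learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Curato, Furat, Proietti and Str\"oh proved a fixed-time PAC Bayesian bound for
spatio-temporal data in which the dependence is measured by a single
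$\theta$-coefficient. Their proof goes through a Bernstein-type inequality for
weakly dependent processes. We show that no such inequality is needed. Centering
each loss at its conditional mean splits the generalization gap into a
sub-Gaussian term and a residual that is small in $L_1$, and the inequality
$e^x\geq 1+x$ does the rest. The proof is self-contained and gives smaller
constants, with no restriction on the accuracy level. We also give short proofs
of their second fixed-time bound and of the Bernstein-type inequality itself.
\end{abstract}

\section{Introduction}

Training examples extracted from one spatio-temporal data set are dependent, and
a generalization bound has to account for this. For time series, PAC Bayesian
bounds are available in terms of uniform weak dependence coefficients
\cite{AW12} or of a series of $\alpha$-mixing coefficients \cite{AG18}. Such
quantities are hard to estimate, and they need not be finite when the data have
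long memory.

\emph{Mixed moving average field guided learning}, or MMAF-guided learning, was
introduced by Curato, Furat, Proietti and Str\"oh \cite{CFPS} to address this
problem. Its bounds involve just one dependence coefficient, whose decay rate can
be estimated in several models. The methodology has since been extended to
stochastic neural networks and to variogram-based estimation in \cite{BCP1} and
\cite{BCP2}.

This paper concerns the main bound of \cite{CFPS}, the \emph{fixed-time PAC
Bayesian bound of Type I} \cite[Theorem 3.8]{CFPS}, which we recall as Theorem
\ref{original}. The only proof we know of is the original one. We give a more
elementary proof of a stronger statement.

\subsection{Setting}
\label{setting}

Let $(\bb{X}_i,\bb{Y}_i)_{i\in\Z}$ be identically distributed input-output pairs
on a probability space $(\Omega,\mathcal{F},\mathbb{P})$. The pairs with
$i=1,\ldots,m$ form the training data set. Let $(\mathcal{H},\mathcal{T})$ be a
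measurable space of predictors and $L$ a non-negative loss function. In
\cite{CFPS}, these are the Lipschitz functions and the absolute loss. Given an
\emph{accuracy level} $\epsilon>0$, the truncated losses, the
\emph{generalization error} and the \emph{empirical error} of $h\in\mathcal{H}$
are
\[
\bb{L}^{\epsilon}_i(h)=L(h(\bb{X}_i),\bb{Y}_i)\wedge\epsilon,\qquad
R^{\epsilon}(h)=\E[\bb{L}^{\epsilon}_1(h)],\qquad
r^{\epsilon}(h)=\frac1m\sum_{i=1}^m\bb{L}^{\epsilon}_i(h).
\]
As usual, the losses are assumed jointly measurable in $(h,\omega)$.

We fix a \emph{reference distribution} $\pi$ on $\mathcal{H}$ that does not
depend on the data. For a probability measure $\hat\rho\ll\pi$, we write
$\hat\rho[\cdot]$ for integration over $h$ and
$KL(\hat\rho,\pi)=\hat\rho[\log\frac{d\hat\rho}{d\pi}]$. Each PAC Bayesian bound
below holds on one event for all such $\hat\rho$ simultaneously. It therefore
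applies to \emph{randomized estimators}, that is, to measures $\hat\rho$ chosen
after seeing the data.

\subsection{Contributions and Outline}

The proof in \cite{CFPS} compares the losses with independent variables
\emph{after} exponentiating. A recursion bounds the difference between the mean
of a product of exponentials and the product of their means, and Bernstein's
estimate is applied to each factor. We remove the dependence \emph{before}
exponentiating, when doing so only takes a subtraction. Centering each loss at
its conditional mean given the losses at least $k$ steps earlier gives
$r^{\epsilon}-R^{\epsilon}=M+\Delta$. The term $M$ is sub-Gaussian whatever the
dependence in the data. The $L_1$-norm of $\Delta$ is bounded by the
$\theta$-coefficient, directly from the definition. Since the exponential lies
above its tangents,
\begin{equation}
\label{key}
e^{s|r^{\epsilon}-R^{\epsilon}|}\leq e^{s|M|}+s\,e^{s\epsilon}|\Delta|,
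\qquad s>0.
\end{equation}
The expectations of the two summands give the two terms under the logarithm in
the Type I bound.

The ingredients are known. Centering at a lagged conditional mean is a classical
device for mixingales, see \cite{An88}. In learning theory, the closest uses we
know are by Agarwal and Duchi \cite{AD13}, for online algorithms under $\phi$-
and $\beta$-mixing, and by Ab\'el\`es, Clerico and Neu \cite{ACN}, whose PAC
Bayesian bounds require an almost sure bound on the residual. A decomposition of
this kind with $k=1$ also underlies the any-time and Type II bounds of
\cite{CFPS}, and PAC Bayesian bounds for martingales are developed in
\cite{S12}. Our estimate of $M$ combines the arguments of Azuma \cite{Az67} and
Hoeffding \cite[Section 5]{H63}. The last step is the usual change of measure
\cite{DV76,BG16}. Our contribution is the observation that (\ref{key}) turns this
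decomposition into the Type I bound for every $k$, so that one lemma yields both
fixed-time bounds.

Section \ref{sec2} recalls the model and the dependence coefficients. Section
\ref{sec3} states the results and compares the two proofs. Appendix
\ref{mainproof} contains the complete proof of the main bound, and Appendix
\ref{otherproofs} proves two companion results on which it does not depend. No
result of \cite{CFPS} is used in the proofs.

\section{Mixed moving average fields}
\label{sec2}

\subsection{Definition and spatio-temporal embedding}

Let $\Lambda$ be a L\'evy basis on $H\times\R\times\R^d$, with $H\subset\R^q$,
that is factorizable and homogeneous in time and space. For $c>0$, consider the
cones $A_t(x)=\{(u,\xi): u\leq t,\ \|x-\xi\|\leq c(t-u)\}$. An \emph{influenced
mixed moving average field} with $\Lambda$-integrable kernel $\kappa$ is the
stationary random field
\[
\bb{Z}_t(x)=\int_H\int_{A_t(x)}\kappa(A,t-u,x-\xi)\,\Lambda(dA,du,d\xi),
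\]
see \cite{CSS}. The field is observed on a regular space-time lattice. The bounds
in \cite{CFPS} are stated under the following hypothesis.

\begin{Assumption}
\label{ass}
The field $\bb{Z}$ has finite second moments. A lattice point $(t_0,x^*)$ and two
multiples $a>p>0$ of the time step are fixed, and $t_i=t_0+ia$. The output is
$\bb{Y}_i=\bb{Z}_{t_i}(x^*)$. The input $\bb{X}_i$ lists, in lexicographic order,
the values of $\bb{Z}$ at the lattice points of $A_{t_i}(x^*)$ with time
coordinate in $[t_i-p,t_i)$.
\end{Assumption}

By stationarity, these examples are identically distributed. Assumption \ref{ass}
is thus a special case of Section \ref{setting}, and we need nothing else from
it.

\subsection{Weak dependence coefficients}

We use the coefficients of \cite{DD03}, in the covariance form adopted in
\cite{CFPS}.

\begin{Definition}
\label{theta}
For a real-valued process $(\bb{U}_i)_{i\in\Z}$ and $k\in\N$, the coefficient
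$\theta(k)$ is the smallest constant such that
\begin{equation}
\label{cov}
|Cov(F(\bb{U}_{i_1},\ldots,\bb{U}_{i_u}),G(\bb{U}_j))|
\leq\|F\|_{\infty}\,Lip(G)\,\theta(k)
\end{equation}
for all $u\in\N$, all $i_1\leq\ldots\leq i_u\leq j-k$, all bounded measurable $F$
and all bounded Lipschitz $G$. The process is $\theta$-weakly dependent if
$\theta(k)\to0$ as $k\to\infty$.
\end{Definition}

Except in Theorem \ref{bernstein}, $\theta(k)$ is the coefficient of the process
$(\bb{L}^{\epsilon}_i(h))_{i\in\Z}$. It is a function of $h$ with values in
$[0,\epsilon]$. The notation $\pi[\theta(k)]$ presupposes that this function is
measurable, and any measurable upper bound may be used in its place.

\section{PAC Bayesian bounds for MMAF generated data}
\label{sec3}

Throughout, $1\leq k\leq m$ are integers, $l=\lfloor m/k\rfloor$, and
$\delta\in(0,1)$. The statement to be proved is the following.

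\begin{Theorem}[Fixed-time PAC Bayesian bound, Type I {\cite[Theorem 3.8]{CFPS}}]
\label{original}
Let Assumption \ref{ass} hold, $0<\epsilon<3$ and $l\geq2$. With probability at
least $1-2\delta$, every $\hat\rho\ll\pi$ satisfies
\begin{align*}
|\hat\rho[R^{\epsilon}(h)]-\hat\rho[r^{\epsilon}(h)]|
&\leq\frac{KL(\hat\rho,\pi)+\log(1/\delta)}{\sqrt l}\\
&\quad+\frac1{\sqrt l}\log\Big(\exp\Big(\frac{3\epsilon^2}{2(3-\epsilon)}\Big)
+3\sqrt l\,e^{3\sqrt l}\,\pi[\theta(k)]\Big).
\end{align*}
\end{Theorem}

We obtain it from a bound with a free parameter.

\begin{Theorem}[Type I bound for every accuracy level]
\label{main}
In the setting of Section \ref{setting}, let $\epsilon>0$ and $s>0$. With
probability at least $1-2\delta$, every $\hat\rho\ll\pi$ satisfies
\begin{equation}
\label{mainbound}
\hat\rho\big[|R^{\epsilon}(h)-r^{\epsilon}(h)|\big]
\leq\frac{KL(\hat\rho,\pi)+\log(1/\delta)}{s}
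+\frac1s\log\Big(\exp\Big(\frac{s^2\epsilon^2}{2l}\Big)
+\frac s2\,e^{s\epsilon}\,\pi[\theta(k)]\Big).
\end{equation}
\end{Theorem}

Theorem \ref{original} follows by taking $s=\sqrt l$. Indeed,
$|\hat\rho[R^{\epsilon}]-\hat\rho[r^{\epsilon}]|
\leq\hat\rho[|R^{\epsilon}-r^{\epsilon}|]$, and for $0<\epsilon<3$,
\[
\frac{\epsilon^2}{2}\leq\frac{3\epsilon^2}{2(3-\epsilon)}
\qquad\text{and}\qquad
\frac{\sqrt l}{2}\,e^{\epsilon\sqrt l}\leq3\sqrt l\,e^{3\sqrt l}.
\]

\begin{Remark}[Comparison with the original proof]
Both proofs average over the residue classes modulo $k$, and both end with
Markov's inequality and a change of measure. The original proof also needs the
projective representation of the $\theta$-coefficients, the recursion for
products \cite[Lemma B.5]{CFPS}, the Bernstein estimate \cite[Lemma B.7]{CFPS},
and the resulting exponential inequality \cite[Theorem 3.7]{CFPS}. Here these are
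replaced by one application of (\ref{cov}), with $G$ the identity on
$[0,\epsilon]$, and by two elementary facts: the exponential lies below its
chords and above its tangents. The dependence error is never propagated through a
product. The restriction $\epsilon<3$ came from Bernstein's estimate and
disappears with it.
\end{Remark}

\begin{Example}[A finite class of predictors]
The spatio-temporal Ornstein-Uhlenbeck data in \cite[Example 3.10]{CFPS} have
$m=217$, $k=1$, $\epsilon=1$, $\delta=0.025$ and $\theta(1)\leq4e^{-91/2}$, and
$\pi$ is uniform on $100$ predictors. For $s=\sqrt{217}$, the term containing
$\theta(1)$ in (\ref{mainbound}) is below $10^{-11}$. With probability at least
$95\%$, the generalization gap of the empirical risk minimizer is therefore at
most $(\log4000+0.501)/\sqrt{217}<0.60$. The value reported in that example is
$0.98$.
\end{Example}

If the two terms of the decomposition are bounded separately, we get the second
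fixed-time bound. The case $k=1$ below implies \cite[Theorem 3.14]{CFPS}, which
is derived there from an any-time bound based on Ville's inequality. We treat the
residual as in \cite{CFPS} and \cite{AG18}, but do not need the any-time bound.

\begin{Theorem}[Fixed-time PAC Bayesian bound, Type II]
\label{typeII}
In the setting of Section \ref{setting}, let $\epsilon>0$ and $\eta>0$. With
probability at least $1-3\delta$, every $\hat\rho\ll\pi$ satisfies
\[
\hat\rho\big[|R^{\epsilon}(h)-r^{\epsilon}(h)|\big]
\leq\frac{KL(\hat\rho,\pi)+\log(1/\delta)}{\eta l}+\frac{\eta\epsilon^2}{2}
+\Big(\frac{\epsilon\,\pi[\theta(k)]}{\delta}\,
\pi\Big[\Big(\frac{d\hat\rho}{d\pi}\Big)^2\Big]\Big)^{1/2}.
\]
\end{Theorem}

The exponential inequality \cite[Theorem 3.7]{CFPS} is no longer needed for these
bounds. It remains of independent interest because it involves the variance. A
multiplicative version of the centering proves it in a few lines and halves its
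remainder term.

\begin{Theorem}[Bernstein-type inequality]
\label{bernstein}
Let $(\bb{Z}_i)_{i\in\Z}$ be a stationary real-valued process and $f$ a
measurable function with values in a closed interval of length $w>0$. Let
$\theta(k)$ be the coefficient of $(f(\bb{Z}_i))_{i\in\Z}$ and
$\sigma^2=Var(f(\bb{Z}_1))$. For $0<s<3l/w$ and either choice of sign,
\[
\E\Big[\exp\Big(\pm\frac sm\sum_{i=1}^m\big(f(\bb{Z}_i)-\E[f(\bb{Z}_i)]\big)\Big)\Big]
\leq\exp\Bigg(\frac{s^2\sigma^2}{2l\big(1-\frac{sw}{3l}\big)}\Bigg)
+\frac s2\,e^{sw}\,\theta(k).
\]
\end{Theorem}

\section{Conclusions}

Both fixed-time bounds of MMAF-guided learning follow from one decomposition of
the generalization gap. The Type I bound handles the residual with a tangent line
of the exponential, and the Type II bound handles it with the Cauchy-Schwarz
inequality. In both cases the dependence enters only through the $L_1$-distance
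between the conditional and the unconditional mean of a loss. Both bounds hold
for every accuracy level and every $k\leq m$. They are increasing in $\theta(k)$,
so any estimate of this coefficient for a given MMAF can be inserted into them.

\appendix

\section{Appendix}

Bold face is omitted in the proofs. We write $I_1,\ldots,I_k$ for the residue
classes modulo $k$ in $\{1,\ldots,m\}$. Each has at least $l$ elements. For real
numbers $x_1,\ldots,x_m$ and $s$, Jensen's inequality gives
\begin{equation}
\label{jensen}
\exp\Big(\frac sm\sum_{i=1}^mx_i\Big)
\leq\sum_{j=1}^k\frac{|I_j|}{m}\exp\Big(\frac{s}{|I_j|}\sum_{i\in I_j}x_i\Big).
\end{equation}

\subsection{Proof of the Type I bound}
\label{mainproof}

We work on $\mathcal{H}\times\Omega$ under $\mathbb{Q}=\pi\otimes\mathbb{P}$, so
that $h$ is drawn from $\pi$ independently of the data. Write
$L_i=L_i^{\epsilon}(h)$, $R=R^{\epsilon}(h)$ and $r=r^{\epsilon}(h)$. Let
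$\mathcal{F}_j=\sigma(h,L_1,\ldots,L_j)$, with $\mathcal{F}_j=\sigma(h)$ for
$j\leq0$. Choose $P_i=\EQ[L_i\,|\,\mathcal{F}_{i-k}]$ with values in
$[0,\epsilon]$. Then
\[
r-R=M+\Delta,\qquad\text{where}\quad
M=\frac1m\sum_{i=1}^m(L_i-P_i),\quad
\Delta=\frac1m\sum_{i=1}^m(P_i-R).
\]

\begin{Lemma}
\label{split}
We have $\EQ[|\Delta|]\leq\pi[\theta(k)]$, and
$\EQ[e^{s|M|}]\leq2\exp\big(\frac{s^2\epsilon^2}{2l}\big)$ for all $s>0$.
\end{Lemma}

\begin{proof}
If $i\leq k$, then $P_i=R$ almost surely. If $i>k$, write the sign of $P_i-R$ as
$F(h,L_1,\ldots,L_{i-k})$, with $F$ measurable and $|F|\leq1$. By Fubini's
theorem and (\ref{cov}), applied for each fixed $h$ with
$G(x)=(x\vee0)\wedge\epsilon$,
\[
\EQ[|P_i-R|]=\EQ[F\cdot(L_i-R)]
=\pi\big[Cov(F(h,L_1,\ldots,L_{i-k}),L_i)\big]\leq\pi[\theta(k)].
\]
Averaging over $i$ proves the first claim.

Next, $D_i=L_i-P_i$ is $\mathcal{F}_i$-measurable, $|D_i|\leq\epsilon$, and
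$\EQ[D_i\,|\,\mathcal{F}_{i-k}]=0$. By convexity,
$e^{tx}\leq\cosh(t\epsilon)+\frac x\epsilon\sinh(t\epsilon)$ for
$|x|\leq\epsilon$ and $t\in\R$. Hence
\[
\EQ[e^{tD_i}\,|\,\mathcal{F}_{i-k}]\leq\cosh(t\epsilon)\leq e^{t^2\epsilon^2/2}.
\]
Consecutive indices in a class $I_j$ are $k$ apart. Taking $t=\pm s/|I_j|$ and
conditioning successively, starting from the largest index, we get
\[
\EQ\Big[\exp\Big(\pm\frac{s}{|I_j|}\sum_{i\in I_j}D_i\Big)\Big]
\leq\exp\Big(\frac{s^2\epsilon^2}{2|I_j|}\Big)
\leq\exp\Big(\frac{s^2\epsilon^2}{2l}\Big).
\]
By (\ref{jensen}), the last expression also bounds $\EQ[e^{\pm sM}]$. The second
claim follows from $e^{s|M|}\leq e^{sM}+e^{-sM}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $x=s|r-R|$ and $y=s|M|$, so that $x\leq s\epsilon$ and $x-y\leq s|\Delta|$.
From $e^{y-x}\geq1+y-x$ we obtain
\[
e^x\leq e^y+e^x(x-y)\leq e^y+s\,e^{s\epsilon}|\Delta|,
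\]
which is (\ref{key}). Lemma \ref{split} now gives
\[
\E\big[\pi[e^{s|r-R|}]\big]=\EQ\big[e^{s|r-R|}\big]\leq2K,\qquad
K:=\exp\Big(\frac{s^2\epsilon^2}{2l}\Big)+\frac s2\,e^{s\epsilon}\,\pi[\theta(k)].
\]
By Markov's inequality, $\pi[e^{s|r-R|}]\leq K/\delta$ with probability at least
$1-2\delta$.

Let $\hat\rho$ have density $q$ with respect to $\pi$. We may assume
$KL(\hat\rho,\pi)<\infty$. For every bounded measurable $g$ on $\mathcal{H}$,
Jensen's inequality yields
\begin{equation}
\label{change}
\hat\rho[g]-KL(\hat\rho,\pi)=\hat\rho[\log(e^g/q)]
\leq\log\hat\rho[e^g/q]\leq\log\pi[e^g].
\end{equation}
On the event above, the choice $g=s|r-R|$ gives
$s\,\hat\rho[|r-R|]\leq KL(\hat\rho,\pi)+\log(K/\delta)$. This is
(\ref{mainbound}).
\end{proof}

\subsection{Proofs of the companion results}
\label{otherproofs}

\begin{proof}[Proof of Theorem \ref{typeII}]
Apply Lemma \ref{split} with $s=\eta l$, and note that
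$\Delta^2\leq\epsilon|\Delta|$. By Markov's inequality, the bounds
\[
\pi[e^{\eta l|M|}]\leq\frac{e^{\eta^2l\epsilon^2/2}}{\delta}
\qquad\text{and}\qquad
\pi[\Delta^2]\leq\frac{\epsilon\,\pi[\theta(k)]}{\delta}
\]
fail with probabilities at most $2\delta$ and $\delta$, respectively. Suppose
that both hold, and write
$\hat\rho[|r-R|]\leq\hat\rho[|M|]+\hat\rho[|\Delta|]$. By (\ref{change}) with
$g=\eta l|M|$, the first two terms in the statement bound $\hat\rho[|M|]$. The
third bounds $\hat\rho[|\Delta|]$, because
$\hat\rho[|\Delta|]=\pi[q|\Delta|]\leq(\pi[\Delta^2]\,\pi[q^2])^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bernstein}]
Fix the sign and put $U_i=\pm(f(Z_i)-\E[f(Z_i)])$. This process is centered,
satisfies $|U_i|\leq w$, and has coefficient $\theta(k)$. Fix a residue class
$I$, and set $n=|I|\geq l$, $t=s/n$ and $W_i=e^{tU_i}$. By (\ref{jensen}), it
suffices to prove the stated bound for $\E[\prod_{i\in I}W_i]$.

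Let $\mathcal{G}_j=\sigma(U_1,\ldots,U_j)$, which is trivial for $j\leq0$. Put
$\mu=\E[W_1]$ and $\varphi_i=\E[W_i\,|\,\mathcal{G}_{i-k}]>0$. We scale $W_i$
down whenever its conditional mean exceeds $\mu$:
\[
V_i=W_i\min(1,\mu/\varphi_i),\qquad\text{so that}\qquad
\E[V_i\,|\,\mathcal{G}_{i-k}]=\min(\varphi_i,\mu).
\]
Successive conditioning gives $\E[\prod_{i\in I}V_i]\leq\mu^n$. Since
$\E[\varphi_i]=\mu$,
\[
\E[W_i-V_i]=\E[(\varphi_i-\mu)^+]=\tfrac12\E[|\varphi_i-\mu|]
=\tfrac12Cov(\operatorname{sign}(\varphi_i-\mu),W_i)
\leq\tfrac12\,t\,e^{tw}\theta(k),
\]
where we used (\ref{cov}) with $G(x)=e^{t(x\wedge w)}$. As
$0\leq V_i\leq W_i\leq e^{tw}$, we have
$\prod_{i\in I}W_i-\prod_{i\in I}V_i\leq e^{(n-1)tw}\sum_{i\in I}(W_i-V_i)$.
Therefore
\[
\E\Big[\prod_{i\in I}W_i\Big]\leq\mu^n+\frac s2\,e^{sw}\,\theta(k).
\]
Finally, $tw<3$ and $j!\geq2\cdot3^{j-2}$ for $j\geq2$, so Bernstein's classical
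computation gives
\[
n\log\mu\leq n(\mu-1)\leq n\sigma^2\sum_{j\geq2}\frac{t^jw^{j-2}}{j!}
\leq\frac{s^2\sigma^2}{2(n-sw/3)}\leq\frac{s^2\sigma^2}{2(l-sw/3)}.\qedhere
\]
\end{proof}

\end{document}
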